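# Generic exact learning of a class of meshed distribution grids with adjacent hidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study topology recovery in meshed distribution grids from the covariance of voltage magnitudes and phases at a subset of the nodes. The model is linearized AC power flow with unknown, uncorrelated injections. An earlier guarantee requires cycles of length at least five, hidden nodes at least three hops apart, and a block of the full inverse covariance that is not observed. We give a polynomial-time algorithm that uses the observed covariance alone, and prove it exact for almost all parameter values on a strictly larger class of grids. The class is defined by conditions on the connected groups of hidden nodes, which must be trees, and on the lines around them. It contains grids with triangles, grids with arbitrarily long hidden paths, and $N$-node grids with fewer than $\sqrt{8N}$ meters. We also show that exceptional parameter values are unavoidable, and that recovery can fail for every parameter value under DC power flow.

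**Keywords**—distribution grids, topology, hidden nodes, pseudo-covariance, Kron reduction.

## I. INTRODUCTION

Monitoring and control of a distribution grid depend on knowing which lines are in service. Voltage statistics reveal this without line meters; see [2] for a survey. When all nodes are metered, the signs of the inverse voltage covariance identify every grid without triangles [3]. With hidden nodes, most guarantees concern radial grids and use further information, such as injection measurements [4], [5], [6], or injection statistics and known impedances [7]. Methods based on power spectra [8] require a dynamical model.

The closest work is that of Doddi, Deka and Salapaka [1], who treat meshed grids using voltages alone. They assume that cycles have length at least five, and that hidden nodes are non-leaves at least three hops apart. Their Theorem 3 reads the topology from $J^{\mathcal{OO}}$, the observed block of the inverse covariance of *all* voltages. The data give only the sum of this block and a low-rank matrix. The two are separated in [1] by a convex program that is not proved to be exact. Anguluri et al. [9] use a finer decomposition to treat triangle-free grids, and their identification rule also starts from the separated terms.

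### A. Contribution

We work directly with the observed covariance, under linearized AC power flow with uncorrelated injections. The first two results below hold for almost all line and injection parameters.

1. Theorem 4 recovers the topology in polynomial time under the graph conditions in Assumptions 2 and 3. These cover the grids of the main theorem of [1] (Proposition 1), so its unobserved input is no longer needed. They impose no minimum cycle length and allow adjacent hidden nodes. They admit grids with fewer than $\sqrt{8N}$ meters, whereas the separation condition of [1] forces at least $2N/3$.
2. Theorem 3 recovers the Kron-reduced admittance matrix up to scale, under Assumption 2 and a matching condition on lines between observed nodes. Here the hidden regions may themselves be meshed.
3. Proposition 2 shows that no method works for all parameter values, even on the grids of [1].

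Our starting point is the strong uncorrelating transform from blind source separation [10], [11]. With hidden nodes it does not separate individual injections. We show that it separates regions of the grid once its components are suitably grouped, in the spirit of [12]. The diagonals of the resulting projectors are sums of relative gains in the sense of Bristol [13]. We prove an inequality for them that locates each region, and an identity that locates lines between regions. The last step uses the classical four-point condition for trees [14].

Section II sets up the model, and Section III analyzes the observed statistics. Section IV gives the algorithm and the main theorem. Section V contains examples and impossibility results, and Section VI concludes.

## II. POWER GRID MODEL

**Notation:** The grid $\mathcal G$ is a connected simple graph with a reference node $0$ and $N$ other nodes. The latter are divided into $m$ observed nodes $\mathcal O$ and hidden nodes $\mathcal H$. The *topology* is the graph $\mathcal G^\circ=\mathcal G-0$, up to renaming hidden nodes. The number of hidden nodes is unknown. We write $\bar A$ for the conjugate of a matrix and $A^*$ for its conjugate transpose.

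Degrees are counted in $\mathcal G^\circ$. Theorem 3 of [1] needs the same convention, since it detects a hidden node through a pair of observed neighbors.

Line $(ij)$ has admittance $y_{ij}=g_{ij}-\hat i\beta_{ij}$ with $g_{ij},\beta_{ij}>0$, and $y_{ij}=0$ if there is no line. Let $Y$ be the Laplacian with these weights, with row and column $0$ deleted, and let $Z=Y^{-1}$. Combine the centered voltage magnitudes and phases into $u=v+\hat i\theta$, and the centered injections into $s=p-\hat iq$. The linearized AC power flow (LC-PF) model of [1] is then

$$Yu=s. \tag{1}$$

The matrix $Y$ is symmetric and has positive definite Hermitian part. Both properties pass to inverses and principal submatrices, so all such matrices are invertible.

**Assumption 1:** Injections at distinct nodes are uncorrelated, and each $(p_k,q_k)$ has a positive definite covariance.

That covariance is described by $\sigma_k=\mathbb E|s_k|^2$ and $\pi_k=\mathbb E s_k^2$, with $|\pi_k|<\sigma_k$.

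**Voltage statistics:** Knowing the covariance $\Sigma^{\mathcal{OO}}$ of $(v_{\mathcal O},\theta_{\mathcal O})$ is equivalent to knowing

$$C=\mathbb E\,u_{\mathcal O}u_{\mathcal O}^*,\qquad \tilde C=\mathbb E\,u_{\mathcal O}u_{\mathcal O}^T .$$

A statement holds *generically* if, for fixed $\mathcal G$ and $\mathcal H$, it fails only on a Lebesgue-null set of parameters $(g,\beta,\sigma,\pi)$. The nonzero-entry tests behind [1] also exclude a null set; see the remark after Theorem 1 in [3].

A rational function that is nonzero at one point, admissible or not, is generically nonzero. We often use *resistive points*, where all admittances are real and positive. There, each principal submatrix of $Y$ is a nonsingular M-matrix. Its inverse is positive at pairs of nodes connected within the index set, and zero elsewhere.

## III. VOLTAGE STATISTICS WITH HIDDEN NODES

A *cluster* is a connected component of the subgraph induced on $\mathcal H$. Its observed neighbors are its *terminals*. Throughout, every cluster has a terminal, since otherwise it has no effect on the data.

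Delete from $\mathcal G^\circ$ every line with two observed ends. The components that remain are the *zones*. We name a zone by its set $B$ of observed nodes, so the zones partition $\mathcal O$. We use the following terms.

- A *tie* is a line between different zones. Both its ends are observed. It is *simple* if no other tie between the same two zones shares an end with it.
- The *reach* of a zone consists of $B$ and all outside nodes adjacent to the zone, possibly including $0$.
- A *private neighbor* of $b\in B$ is an outside node, possibly $0$, whose only neighbor in the zone is $b$. The zone is *forked* if $|B|\ge2$ and some $b\in B$ has two private neighbors.

**Assumption 2:** Among zones with the same reach, at most one is not forked.

This holds in particular when the reaches are distinct.

Eliminating the hidden voltages from Eq. 1 gives the Kron reduction [15]

$$Lu_{\mathcal O}=s_{\mathcal O}+Ws_{\mathcal H},\qquad W=-Y_{\mathcal{OH}}Y_{\mathcal{HH}}^{-1},\qquad L=Y_{\mathcal{OO}}+WY_{\mathcal{HO}}=(Z_{\mathcal{OO}})^{-1}.$$

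Hence

$$\begin{aligned}M&:=LCL^*=\operatorname{diag}(\sigma_{\mathcal O})+W\operatorname{diag}(\sigma_{\mathcal H})W^*,\\ \tilde M&:=L\tilde CL=\operatorname{diag}(\pi_{\mathcal O})+W\operatorname{diag}(\pi_{\mathcal H})W^T.\end{aligned}\tag{2}$$

We also define $L_{0b}=-\sum_{x\in\mathcal O}L_{xb}$.

**Lemma 1.** *(a) $M$ and $\tilde M$ are block diagonal over the zones. Generically, for $a\ne b$, $M_{ab}\neq0$ if and only if $a,b$ are terminals of a common cluster.*

*(b) If $b\in B$ and $x\in\mathcal O\setminus B$, then $L_{xb}=-y_{xb}$. For $x\in\mathcal O\cup\{0\}$, the row $L_{xB}$ is generically nonzero exactly when $x$ is in the reach of $B$. At resistive points, $L_{xb}\le0$ for $x\ne b$.*

*Proof:* $W_{ah}$ vanishes unless $a$ is a terminal of the cluster of $h$, and in that case it is positive at resistive points. This gives (a), and gives (b) for $x\neq0$ because $L_{xx}\ne0$. Substituting $u=\mathbf 1$ in the reduced equation gives $L_{0b}=-y_{0b}-\sum_hW_{bh}y_{0h}$, which settles $x=0$. ■

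The following matrix can be computed from the data:

$$R:=\bar C^{-1}\,\overline{\tilde C}\,C^{-1}\tilde C=L\Delta L^{-1},\qquad \Delta=\bar M^{-1}\,\overline{\tilde M}\,M^{-1}\tilde M. \tag{3}$$

The equality follows from Eq. 2 and $L^T=L$. The matrix $\Delta$ has one diagonal block $\Delta_B$ per zone.

Write $M_B=AA^*$ and take a Takagi factorization $A^{-1}\tilde M_BA^{-T}=U\operatorname{diag}(\kappa_j)U^T$, with $U$ unitary and $\kappa_j\ge0$ [16]. The columns $w_j$ of $A^{-T}\bar U$ form a basis and satisfy

$$\tilde M_Bw=\kappa M_B\bar w \tag{4}$$

with $\kappa=\kappa_j$. Therefore $\Delta_Bw_j=\kappa_j^2w_j$.

We call the eigenvectors of $R$, taken up to scale, *modes*. When the eigenvalues are distinct, each mode is $f=L_{\mathcal OB}w_j$ for a unique zone $B$, and $B$ has $|B|$ modes. We append the entry $f(0)=-\sum_{x\in\mathcal O}f(x)=L_{0B}w_j$.

**Lemma 2.** *Under Assumption 1, the following hold generically.*

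*(a) The eigenvalues of $R$ are distinct.*

*(b) The support of each mode is the reach of its zone.*

*(c) Let $f,f'$ be distinct modes of zones $B,B'$, where $B=B'$ is allowed. Then $f(x)f'(x')=f(x')f'(x)$ if and only if*

$$L_{xb}L_{x'b'}=L_{x'b}L_{xb'}\quad\text{for all } b\in B,\ b'\in B'. \tag{5}$$

*Proof:* Fix admittances and hidden injection parameters for which Lemma 1 holds. For a zone $B$, the remaining parameters $(\sigma_b,\pi_b)_{b\in B}$ range over a convex open set $\mathcal D_B\subset\mathbb R^{3|B|}$. They enter only the diagonals of $M_B$ and $\tilde M_B$. Let $\mathcal X_B\subset\mathcal D_B$ be the relatively closed semialgebraic set where some $\kappa_j$ is zero or repeated. We first show that it has codimension at least two.

A zero value means $\det\tilde M_B=0$. This determinant is a nonzero complex polynomial in the $\pi_b$, so its zeros have real codimension two. If $\kappa>0$ is repeated, the real solution space $E$ of Eq. 4 has dimension at least two. There are two cases.

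*Case 1: some unit vector $w\in E$ has support $S\ne B$.* Since the zone is connected, there are $a\in S$ and $b\in B\setminus S$ with $M_{ba}\ne0$. Row $b$ of Eq. 4 reads

$$\sum_{l\in S}\big(\tilde M_{bl}w_l-\kappa M_{bl}\bar w_l\big)=0.$$

The left side is a real-linear map $\mathbb C^S\to\mathbb C$ that does not involve the varying parameters. It is nonzero for every $\kappa>0$, and onto unless $\kappa=|\tilde M_{ba}|/|M_{ba}|$. The possible pairs $(w,\kappa)$ therefore form a set of dimension at most $2|S|-2$. The rows $l\in S$ determine $\pi_l$ from $w$, $\kappa$ and $\sigma_l$. So the parameters in this case have dimension at most

$$(2|S|-2)+|B|+2(|B|-|S|)=3|B|-2.$$

*Case 2: every nonzero $w\in E$ has support $B$.* Fix $b\in B$. The map $w\mapsto w_b$ is injective on $E$, so $E$ is a real complement of the subspace $\{w_b=0\}$. Also, $E$ is the kernel of the real symmetric form

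$$(w',w)\mapsto\operatorname{Re}\,w'^T(\tilde M_Bw-\kappa M_B\bar w).$$

The form is thus nondegenerate on $\{w_b=0\}$, and its Schur complement on the coordinate $w_b$ vanishes. That complement is $\operatorname{Re}(\pi_bw_b^2)-\kappa\sigma_b|w_b|^2$ plus a form depending only on $\kappa$ and the other $3|B|-3$ parameters. These quantities determine $(\sigma_b,\pi_b)$, so the dimension is again at most $3|B|-2$.

It follows that $\Omega=\prod_B(\mathcal D_B\setminus\mathcal X_B)$ is open, connected and of full measure. Order the eigenvalues of each block. On $\Omega$, they and their eigenlines are real-analytic functions of the parameters.

Now set $\sigma_b=t$ and $\pi_b=t\mu_b$, with distinct $\mu_b\in(0,1)$, and let $t\to\infty$. Then $\Delta\to\operatorname{diag}(\mu_b^2)$, which proves (a) by analyticity. The eigenlines of each block tend to the coordinate axes, in an order that we may prescribe through the $\mu_b$.

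Normalize the $w_j$ to unit length. If $L_{xb}\ne0$, let the line of $w_j$ tend to axis $b$. This shows that the analytic function $|L_{xB}w_j|^2$ is not identically zero on $\Omega$, so it is nonzero almost everywhere. With Lemma 1(b), this gives (b).

In (c), Eq. 5 is clearly sufficient. If it fails for $(b,b')$, then $b\neq b'$, and we let the two eigenlines tend to axes $b$ and $b'$. The same argument applies to $|f(x)f'(x')-f(x')f'(x)|^2$. All exceptional sets are semialgebraic, so Fubini's theorem completes the proof. ■

Call two distinct modes *linked* if they have the same support and $f(x)f'(x')=f(x')f'(x)$ for some distinct $x,x'$ in that support.

**Theorem 1.** *Under Assumptions 1 and 2, generically, two distinct modes belong to the same zone if and only if either they are linked, or they have the same support and neither is linked to any mode.*

*Proof:* We first show that modes of different zones $B,B'$ are not linked. By Lemma 2, it suffices to show that Eq. 5 fails when the zones have a common reach containing $x\ne x'$. The four rows $L_{xB},L_{x'B},L_{xB'},L_{x'B'}$ are nonzero. So Eq. 5 would make rows $x$ and $x'$ proportional on $B\cup B'$. If $x,x'\in B\cup B'$, this gives a singular principal submatrix of $L$, which is impossible.

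Otherwise, after renaming, $x'\notin B\cup B'$, $x\ne0$ and $x\notin B$. There is then a tie $(xb)$ with $b\in B$. Choose $b'\in B'$ with $L_{x'b'}\neq0$. We have

$$\frac{\partial}{\partial y_{xb}}\big(L_{xb}L_{x'b'}-L_{x'b}L_{xb'}\big)=-L_{x'b'}-L_{x'b}\,\mathbf 1[b'=x].$$

This is positive at resistive points, so Eq. 5 fails generically.

Within a zone, either all pairs of modes are linked or none are, because Eq. 5 does not depend on the pair. In a forked zone all pairs are linked: take $x,x'$ to be private neighbors of the same node. By Assumption 2, the unlinked modes with a given support come from one zone. ■

We can therefore add up the spectral projectors of $R$ zone by zone. This gives

$$P_B=L_{\mathcal OB}Z_{B\mathcal O},\qquad \sum_BP_B=I. \tag{6}$$

The matrices $P_B$ are now known, but the sets $B$ are not. The next section recovers them.

## IV. LEARNING ALGORITHM USING THE OBSERVED COVARIANCE

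**Theorem 2.** *(a) For every grid, all admissible admittances and every $i\in\mathcal O$,*

$$\operatorname{Re}P_B(i,i)>\tfrac12\ \text{ if } i\in B,\qquad \operatorname{Re}P_B(i,i)<\tfrac12\ \text{ if } i\notin B.$$

*(b) Generically, nodes $a\in A$ and $b\in B$ of different zones are joined by a simple tie if and only if $P_B(a,a)=P_A(b,b)\neq0$.*

*Proof:* For a line $e=(ik)$ of $\mathcal G^\circ$, put $t_e=y_{ik}Z_{ik}$. For a set $S$ of lines, write $t_S,y_S,g_S,\beta_S$ for the sums over $S$. By Lemma 1(b) and Eq. 6:

- if $i\notin B$, then $P_B(i,i)=-t_S$, where $S$ is the set of ties from $i$ to $B$;
- if $i\in B$, then $P_B(i,i)=1+t_S$, where $S$ is the set of all ties at $i$.

For (a), it suffices to prove $\operatorname{Re}t_S>-\frac12$ for every nonempty set $S$ of ties at $i$. Let $\phi$ be column $i$ of $Z$, with $\phi_0=0$. Let $\delta_e$ be its drop across line $e$, directed away from $i$ for $e\in S$. Put $E_g=\sum_eg_e|\delta_e|^2$ and $E_\beta=\sum_e\beta_e|\delta_e|^2$, summed over all lines of $\mathcal G$. Then

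$$\bar\phi_i=\phi^*Y\phi=E_g-\hat iE_\beta,\qquad t_S=y_S\phi_i-\sum_{e\in S}y_e\delta_e .$$

By Cauchy–Schwarz,

$$\Big|\sum_{e\in S}y_e\delta_e\Big|<\sqrt{g_SE_g}+\sqrt{\beta_SE_\beta}.$$

The inequality is strict because $\sum_ky_{0k}\phi_k=1$, so some line at the reference, which is not in $S$, has a nonzero drop. Hence

$$\operatorname{Re}t_S>\big(g_SE_g-\sqrt{g_SE_g}\big)+\big(\beta_SE_\beta-\sqrt{\beta_SE_\beta}\big)\ge-\tfrac14-\tfrac14 .$$

For (b), we show that the functions $t_e$ are linearly independent. Start at a resistive point and let $y_e\to\infty$, where $e=(ik)$ has signed incidence vector $\eta$. By the Sherman–Morrison formula, $Z$ tends to $Z_\infty=Z-Z\eta\eta^TZ/(\eta^TZ\eta)$. This matrix is positive semidefinite with kernel spanned by $\eta$, so $Z_\infty(i,k)=Z_\infty(i,i)>0$. Thus $t_e\to\infty$ while every other $t_{e'}$ stays bounded.

Generically, then, different sets $S$ have different sums $t_S$. The test in (b) says that the ties from $a$ to $B$ and the ties from $b$ to $A$ form the same nonempty set. That set can only be $\{(ab)\}$. ■

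### A. Recovery of the reduced admittances

An *anchor* of $B$ is a node $x$ joined to $B$ by a tie, such that the tie is simple or $\{x\}$ is a zone. The zone $B$ is *anchored* if $|B|=1$, or if its observed nodes can be matched along ties to distinct anchors.

**Theorem 3.** *Under Assumptions 1 and 2, generically, $\Sigma^{\mathcal{OO}}$ determines which zones are anchored. For each anchored zone it determines $L_{\mathcal OB}$ up to a nonzero complex factor. If all zones are anchored and $\mathcal G^\circ$ is connected, it determines $L$ up to one such factor.*

*Proof:* The zones and simple ties are known from Theorems 1 and 2. The mode of a zone $\{x\}$ is a multiple of $L_{\mathcal Ox}$, which settles zones with one observed node.

For every anchor $x$ of $B$, the row $L_{xB}$ is known up to a factor. It is either read from the mode of $\{x\}$, or supported at the other end of a simple tie. So the anchors and their neighbors in $B$ are known, and we can search for a matching.

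Suppose $B$ is matched to a set $X$ of anchors. The square matrix $\Lambda=L_{XB}$ has entries $-y_{xb}$, and the matching makes it generically invertible. We know $D\Lambda$ for an unknown invertible diagonal matrix $D$. Compute

$$F=P_B(X,B)\,(D\Lambda)^T=(\Lambda Z_{BB}\Lambda^T)\,D .$$

The matrix in parentheses is symmetric. Its entries are positive at resistive points, hence generically nonzero. Therefore $F_{xx'}/F_{x'x}=D_{x'x'}/D_{xx}$, and we obtain $\lambda\Lambda$ for a single unknown $\lambda\neq0$. By Eq. 6,

$$\lambda L_{\mathcal OB}=P_B(\mathcal O,B)\,P_B(X,B)^{-1}\,\lambda\Lambda. \tag{7}$$

Finally, the equality $L_{ab}=L_{ba}\ne0$ across a tie fixes the ratio of the factors of its two zones. ■

**Note:** The last factor cannot be removed, since multiplying $Y$ and $s$ by the same number leaves $u$ unchanged.

### B. Recovery of the hidden nodes

Suppose a cluster forms a tree together with its lines to its terminals. Each terminal $a$ then has a unique neighbor $h(a)$ in that cluster. The *type* of a pair of its terminals $\{a,b\}$ is the set $\{h(a),h(b)\}$.

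**Assumption 3:**

- (a) Each cluster forms a tree together with its lines to its terminals. Two clusters share at most one terminal. A hidden node has degree at least two, and at least three if it has a hidden neighbor.
- (b) If a line joins two terminals of a cluster, then at least two non-adjacent pairs of its terminals have the same type as that pair.
- (c) A zone that is not anchored is an induced star centered at its only hidden node. Each of its ties is simple or leads to an anchored zone.

**Proposition 1.** *Suppose, as in [1], that all cycles of $\mathcal G$ have length at least five, and that hidden nodes have degree at least two and are at least three hops apart. Then Assumptions 2 and 3 hold.*

*Proof:* Each zone is a single observed node or an induced star. No outside node has two neighbors in a zone, since this would close a cycle of length at most four. So every tie is simple, and Assumption 3 follows.

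Let $B_1,\dots,B_r$, with $r\ge2$, have the same reach. Each node of $B_i$ has a neighbor in every other $B_j$. As $\mathcal G$ is connected, some node $c$ outside all these zones is adjacent to one of them, and hence to all of them. If $|B_i|=1$, then $|B_j|=1$ too, and these two nodes form a triangle with $c$. Thus every $|B_i|\ge2$.

The node $c$ has at most one hidden neighbor. For all but at most one $i$, it is therefore a private neighbor of some $b\in B_i$. The neighbor of $b$ in another $B_j$ is a second private neighbor, so $B_i$ is forked. ■

**Lemma 3.** *Under Assumptions 1 and 3(a),(b), generically, $\Sigma^{\mathcal{OO}}$ and a nonzero multiple of $L_{\mathcal OB}$ determine the hidden nodes of zone $B$ and all lines of $\mathcal G^\circ$ that meet the zone.*

*Proof:* Eq. 2 gives $M_B$ and $\tilde M_B$ up to scalar factors, which affect none of the tests below. Call a pair $\{a,b\}\subset B$ *coupled* if $M_{ab}\ne0$. A coupled pair belongs to exactly one cluster. Any other pair with $a\in\mathcal O$ and $b\in B$ is a line exactly when $L_{ab}\ne0$.

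For a cluster $K$, let $\Gamma=(Y_{KK})^{-1}$ and $y_a=y_{a\,h(a)}$. For distinct terminals $a,b$,

$$\begin{aligned}L_{ab}&=-y_{ab}-T_{ab},\qquad T_{ab}:=y_ay_b\Gamma_{h(a)h(b)},\\ M_{ab}&=y_a\bar y_b\sum_{k\in K}\sigma_k\Gamma_{h(a)k}\bar\Gamma_{h(b)k},\\ \tilde M_{ab}&=y_ay_b\sum_{k\in K}\pi_k\Gamma_{h(a)k}\Gamma_{h(b)k}.\end{aligned}\tag{8}$$

Deleting a node $j$ from $Y_{KK}$ and inverting gives the entries $\Gamma_{hk}-\Gamma_{hj}\Gamma_{jk}/\Gamma_{jj}$. These vanish when $j$ separates $h$ from $k$. At a resistive point, $\Gamma$ is positive definite with positive entries, so

$$\Gamma_{hk}=\sqrt{\Gamma_{hh}\Gamma_{kk}}\;e^{-\ell(h,k)} \tag{9}$$

for a path metric $\ell$ on the tree $K$ with positive edge lengths.

*Step 1: types.* By Eq. 8, the label $\rho_{ab}=|\tilde M_{ab}|^2/|M_{ab}|^2$ depends only on the type of the coupled pair. Suppose two types $\{h,h'\}$ and $\{j,j'\}$ have identically equal labels. Take a resistive point, fix the $\sigma_k$, and let one $\pi_k$ at a time be nonzero. This shows that both types lie in the same cluster, and that the vectors $(\Gamma_{hk}\Gamma_{h'k})_k$ and $(\Gamma_{jk}\Gamma_{j'k})_k$ are proportional.

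By Eq. 9, the functions $\ell(h,\cdot)+\ell(h',\cdot)$ and $\ell(j,\cdot)+\ell(j',\cdot)$ then differ by a constant. Their sets of minimizers are the paths from $h$ to $h'$ and from $j$ to $j'$, so the types coincide. Generically, the labels therefore sort the coupled pairs by type.

*Step 2: lines between terminals.* Within a type, $T_{ab}/\tilde M_{ab}$ is constant. So the ratio $L_{ab}/\tilde M_{ab}$ takes one value on all non-adjacent pairs of that type. On an adjacent pair it depends on $y_{ab}$, which affects no other ratio, so generically that value is not repeated.

By Assumption 3(b), a pair that is alone in its type is non-adjacent. In any other type, the non-adjacent pairs are exactly those with a repeated ratio. This identifies the lines. The common ratio then gives $T_{ab}$ for every coupled pair.

*Step 3: quadruples.* For four terminals of one cluster, Eq. 9 and the four-point condition give two alternatives at resistive points. If the tree paths from $a$ to $b$ and from $c$ to $d$ are node-disjoint, then

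$$T_{ac}T_{bd}=T_{ad}T_{bc}\ne T_{ab}T_{cd}. \tag{10}$$

If no pairing has disjoint paths, all three products agree. Since $T$ is rational in the complex admittances, the equalities persist everywhere and the inequalities persist generically. Thus Eq. 10 characterizes disjointness.

*Step 4: clusters.* Call four pairwise coupled nodes *balanced* if $T_{ac}T_{bd}=T_{ad}T_{bc}$ for some ordering. Four terminals of one cluster are balanced by Step 3.

Conversely, a balance at generic parameters is an identity. Let $K(ab)$ be the cluster of a coupled pair. Multiplying the admittances of all lines that meet a cluster $K$ by $\alpha_K>0$ multiplies $T_{ab}$ by $\alpha_{K(ab)}$. The identity therefore forces

$$\{K(ac),K(bd)\}=\{K(ad),K(bc)\}$$

as multisets. So $K(ac)$ and $K(bd)$ share either the terminals $c,d$ or the terminals $a,b$. By Assumption 3(a) they are one cluster.

A cluster with one node has one type, and a larger cluster has at least four terminals. Hence two coupled pairs belong to the same cluster exactly when they have equal labels or lie in a balanced quadruple.

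*Step 5: trees.* A cluster with two or three terminals is a single node. In any other cluster, root the tree at a terminal $r$. For distinct terminals $a,b\ne r$, consider the terminals below their lowest common ancestor. These are $a$, $b$, and every $c\ne r$ whose path to $r$ meets the path from $a$ to $b$. Eq. 10 determines this set. Every hidden node has at least two children, so these sets correspond bijectively to the hidden nodes. Their order under inclusion gives the tree. ■

---

**Algorithm 1** Topology learning from the observed covariance

**Input:** $\Sigma^{\mathcal{OO}}$. **Output:** $\mathcal G^\circ$.

1. Compute $R$ from Eq. 3 and its unit-length modes. Append the entries $f(0)$.
2. Group the modes by Theorem 1 and form the projectors $P_B$.
3. Find the zones by Theorem 2(a). Insert the simple ties given by Theorem 2(b).
4. **for all** zones $B$ **do**
   - **if** $B$ is anchored, compute $L_{\mathcal OB}$ up to scale by Theorem 3, and insert the nodes and lines given by Lemma 3;
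   - **else** insert one hidden node adjacent to every node of $B$.

---

**Theorem 4.** *Consider the LC-PF model under Assumptions 1–3. For almost all line admittances and injection covariances, Algorithm 1 returns the topology from $\Sigma^{\mathcal{OO}}$ alone, including the number of hidden nodes and the lines between them. In particular, this holds for all grids in Proposition 1.*

*Proof:* Discard the finitely many null sets above. Steps 1–3 are correct by Lemma 2 and Theorems 1 and 2. Theorem 3 and Lemma 3 recover each anchored zone together with all its ties. By Assumption 3(c), every other zone is the star that the algorithm inserts. A tie between two such zones is simple and is found in Step 3. ■

**Thresholds:** With an empirical covariance, replace each equality test by the test that the difference has modulus at most $\tau$. The comparison with $\frac12$ is unchanged.

**Corollary 1.** *In the setting of Theorem 4, fix generic parameters and take $n$ i.i.d. samples with finite fourth moments. With $\tau=n^{-1/4}$, the algorithm errs with probability $O(n^{-1/2})$. The constant depends on the grid and the injection distribution.*

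*Proof:* The eigenvalues of $R$ are simple, and every division is by a nonzero quantity. So, given correct earlier decisions, each tested modulus is locally Lipschitz in the covariance. It does not depend on the phases chosen for the modes. There are finitely many tests, and the inequalities in Theorem 2(a) are strict. Hence there are $c_1,c_2>0$ such that all decisions are correct when $\tau\le c_1$ and the covariance error is at most $c_2\tau$. By Chebyshev's inequality, the latter fails with probability $O(1/(n\tau^2))$. ■

**Computational complexity:** The algorithm uses one $m\times m$ eigendecomposition and $O(m^4)$ further arithmetic operations and comparisons. The bound covers the minors in Theorem 1, the matchings, and the comparisons of pairs and quadruples in Lemma 3.

**Note:** It is remarked in [1] that, when $J^{\mathcal{OO}}$ is given, non-adjacent hidden nodes suffice in radial grids. Some of those grids violate Assumption 3(c), so Theorem 4 does not cover them. With the same input, however, the remark extends generically to all grids with cycles of length at least five and non-adjacent hidden nodes of degree at least two.

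Indeed, Theorem 3 of [1], whose proof uses only the cycle condition, finds the observed lines and the pairs $i,j$ with a common hidden neighbor $h$. The $2\times2$ block of $J^{\mathcal{OO}}$ for such a pair is $Q_i^T\Sigma_h^{-1}Q_j$. Here $\Sigma_h$ is the covariance of $(p_h,q_h)$, and $Q_i,Q_j$ are multiples of orthogonal matrices. The block has the same condition number as $\Sigma_h$, and generically this number identifies $h$.

## V. EXAMPLES AND LIMITS

**Long hidden paths and short cycles:** Take a square lattice with $3k+2$ rows and at least two columns. Hide rows $3,6,\dots,3k$ entirely, and attach the reference to a node of the first row.

Each hidden row forms a zone with its two neighboring rows. Each node of the first and last rows is a zone by itself. The reaches are distinct, and the vertical ties anchor every zone. A horizontal line between terminals has the same type as two non-adjacent pairs that straddle the hidden row. So Theorem 4 applies. It still applies after adding a diagonal to one square between the first two rows, which creates triangles.

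**Few meters:** Take $k\ge3$ observed nodes and join every pair through its own hidden node. Attach an observed leaf to each of the $k$ nodes, and attach the reference to one of the $k$ nodes. The leaves anchor the one large zone, and Assumptions 2 and 3 hold. Here $m=2k$ and $N=2k+\binom k2$, so $m<\sqrt{8N}$.

The next result shows that Theorem 4 needs both genericity and the LC-PF model.

**Proposition 2.** *Let $\mathcal G$ be as in Proposition 1. Suppose the only neighbors of a hidden node $h$ are an observed node $a$ and an observed leaf $l$ of $\mathcal G$. Let $\mathcal G'$ be obtained by replacing $h$ with a line $(al)$.*

*(a) Under LC-PF, the two grids have the same $\Sigma^{\mathcal{OO}}$ for suitable parameters satisfying Assumption 1.*

*(b) Under DC power flow with uncorrelated injections of positive variance, every observed covariance of $\mathcal G$ is also one of $\mathcal G'$.*

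*Proof:* It suffices to preserve the total injection at $a,h,l$ and the voltage difference between $l$ and $a$, while keeping the injections uncorrelated.

For (a), give both lines at $h$ the impedance $z$, and give $s_h$ and $s_l$ equal covariances. Then $u_l-u_a=z(s_h+2s_l)$. In $\mathcal G'$, use impedance $5z/3$ and the uncorrelated injections

$$s_l'=\tfrac35(s_h+2s_l),\qquad s_a'=s_a+\tfrac15(2s_h-s_l).$$

For (b), let $\psi=\theta_l-\theta_a=(p_h+p_l)/\beta_{ah}+p_l/\beta_{hl}$. Use the susceptance $\beta'=\operatorname{Cov}(\psi,p_h+p_l)/\operatorname{Var}\psi>0$. The injections $p'_l=\beta'\psi$ and $p'_a=p_a+p_h+p_l-\beta'\psi$ are then uncorrelated. ■

Both grids satisfy the assumptions of [1]. So no procedure for extracting $J^{\mathcal{OO}}$ from the data can be exact for all parameters under those assumptions.

Three clauses of Assumption 3 also cannot simply be deleted.

**Proposition 3.** *Let $\mathcal G$ satisfy Assumptions 2 and 3. Suppose a hidden node $h$ in an anchored zone has exactly two neighbors $a,b$ in $\mathcal G$, both observed. Form $\mathcal G'$ by adding the line $(ab)$, by adding a second hidden node adjacent to $a$ and $b$, or by subdividing $(ah)$ with a hidden node. In each case, no function of $\Sigma^{\mathcal{OO}}$ is generically correct for both $\mathcal G$ and $\mathcal G'$.*

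*Proof:* In each grid, the affected lines and injections, including $s_a$ and $s_b$, enter the data through twelve real numbers. These are the effective admittance between $a$ and $b$, and the contributions to the $\{a,b\}$ blocks of $M$ and $\tilde M$.

In $\mathcal G$, the effective admittance and $\omega=y_{ah}/(y_{ah}+y_{bh})$ are local coordinates for the two lines, and

$$M_{ab}=\sigma_h\,\omega(1-\bar\omega),\qquad \tilde M_{ab}=\pi_h\,\omega(1-\omega).$$

At $\omega=\frac12$, varying $\sigma_h$, $\operatorname{Im}\omega$ and $\pi_h$ moves these entries in four independent real directions. The injections at $a,b$ move the diagonals freely. So the map to the twelve numbers is a submersion there.

In $\mathcal G'$, make the added injection variance and any added parallel admittances small. In the third case, split the impedance of $(ah)$ equally. The resulting map is a $C^1$-small perturbation of the previous one. It is therefore also a submersion, and the two local images share an open set. The remaining parameters are common to both grids. A function that is generically correct for both would have to return two different topologies at almost every point of an open set. ■

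## VI. CONCLUSION

Under linearized AC power flow with uncorrelated injections, the observed voltage covariance generically determines the topology of every grid satisfying Assumptions 2 and 3, in polynomial time. This class strictly contains that of the main theorem of [1], and no sparse plus low-rank decomposition is needed.

We do not claim that the graph conditions are necessary. The method also relies on gaps between the eigenvalues of $R$, which arise from differences between the active and reactive fluctuation patterns of the loads. Explicit sample bounds in terms of these gaps, and performance under nonlinear power flow, are left open.
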